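# Risk of Gibbs measures around the penalized least squares estimator: a $T\log(1/T)$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis–Hastings chain run on the Lasso objective at a small temperature $T$ is usually viewed as an inexact solver. We ask whether its output is a worse or a better estimator than the exact minimizer. For every design, we show that the prediction risk changes by $-tKT\log(1/T)+O(T)$. Here $t$ is the smoothing parameter and $K$ is the derivative of the expected model size with respect to the log-amplitude of the signal. For Gaussian designs of any size, and signals whose nonzero entries have equal modulus or are Gaussian, we prove that $K>0$. A single draw at small temperature then beats the Lasso, however the Lasso is tuned.

**Keywords.** Penalized least squares. Gibbs measures. Prediction risk. Degrees of freedom. Anderson's inequality.

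## 1. Penalized least squares estimate and its Gibbs measures

Let $A$ be an $n\times p$ matrix, $y\in\mathbb R^n$ and $t>0$. A penalized least squares estimate (PLSE, or Lasso) is a minimizer $\hat x$ of
$$F(x)=\|x\|_1+\frac{\|Ax-y\|^2}{2t}.$$
Let $X_T$ have density proportional to $e^{-F/T}$, and let $\mathbb E_T$ denote expectation over $X_T$ with $y$ fixed. Dermoune, Ounaissi and Rahmania [6] found the scaling limit of $X_T-\hat x$ as $T\to0$; see also [2]. In dimension one they chose $T$ from the bias and mean square error of $X_T$ as an estimator of $\hat x$.

But $\hat x$ is itself an estimator. Suppose that $y=\mu+\sigma\varepsilon$, with $\sigma>0$ and $\varepsilon\sim\mathcal N(0,I_n)$. *Does the oscillation around the PLSE move the fit towards $\mu$ or away from it?* Put $\hat\mu=A\hat x$, $\mu_T=\mathbb E_T[AX_T]$ and
$$R_0=\mathbb E\|\hat\mu-\mu\|^2,\qquad R_T=\mathbb E\|\mu_T-\mu\|^2,\qquad R'_T=\mathbb E\,\mathbb E_T\|AX_T-\mu\|^2 .$$
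These are the risks of the exact minimizer, of the ergodic average of the chain, and of one stationary draw.

The closest result is due to Dalalyan, Grappin and Paris [5]. They prove that $\mu_T$ obeys the oracle inequality of the Lasso with an extra term $2ptT$. Since that bound is best at $T=0$, they ask whether a positive temperature has any advantage, and they point to the continuity of its unbiased risk estimate. At the Bayesian temperature $T=\sigma^2/t$, the Gibbs measure can contract much more slowly than the Lasso [4]. Neither result gives the order or the sign of $R_T-R_0$ near $T=0$.

Our answer involves the expected model size, which is the number of degrees of freedom of the Lasso [10, 11]. Its derivative in $t$ appears in the study of refitting [7]. Its monotonicity in $t$ is known for Gaussian designs in the high-dimensional limit [8]. We need its monotonicity in the signal, at finite $n$ and $p$.

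Section 2 gives the expansion of the risk for every design. Section 3 connects it with the one-dimensional formulas of [6]. Section 4 studies the sign of the leading term. Section 5 shows that, after averaging over the amplitude of the signal, the law holds at temperatures that do not depend on the dimension.

## 2. Risk scaling as the temperature goes to zero

We write $a_i$ for the columns of $A$ and $A^*$ for its transpose. For $I\subset\{1,\dots,p\}$, let $A_I$ be the corresponding submatrix and $G_I=A_I^*A_I$. Let $P_I$ be the orthogonal projector on the range of $A_I$, and $P_I^\perp$ its complement. Put
$$m=\min F,\quad z=y-\hat\mu,\quad \xi=A^*z/t,\quad J=\{i:|\xi_i|=1\},\quad \delta_T=\mu_T-\hat\mu .$$
The following facts are standard; see [9, 10].

**Proposition 2.1.**

1) *The vector $z$ is the projection of $y$ on $\mathcal C=\{u:\|A^*u\|_\infty\le t\}$. The map $y\mapsto\hat\mu$ is 1-Lipschitz, and $\nabla_ym=z/t$. The PLSE are the vectors $x$ with $Ax=\hat\mu$, $x_{J^c}=0$ and $\xi_ix_i\ge0$ for $i\in J$.*

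2) *For each face of $\mathcal C$, call the sum of its relative interior and the relative interior of its normal cone a cell. The cells are disjoint open polyhedra covering almost all of $\mathbb R^n$. On a cell, $J$ and $\xi_J$ are constant, $\hat\mu$ is affine with Jacobian $P_J$, and $\hat\mu$ lies in the relative interior of the cone generated by $(\xi_ia_i)_{i\in J}$.*

3) *If the entries of $A$ have a joint density, then almost surely $A_J$ is injective for every $y$.*

We call $A$ *regular* if $A_J$ is injective on every cell. On the cells the PLSE is then unique, and its support $S$ equals $J$. For any $A$, define the *model size*
$$N=2|J|-\operatorname{rank}A_J .$$
For regular $A$, this is almost everywhere the number $|S|$ of selected variables.

We treat two settings together.

- In a *fixed design*, $A$ and $\mu$ are arbitrary and deterministic.
- In a *Gaussian design*, $A$ has i.i.d. centered Gaussian entries and $\mu=A\beta$. The vector $\beta$ is deterministic or Gaussian (possibly degenerate), and $A,\beta,\varepsilon$ are independent. The symbol $\mathbb E$ averages over all three.

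For a square integrable $f$, put
$$\mathcal Df=\sigma^{-1}\,\mathbb E[f(y)\langle\mu,\varepsilon\rangle].$$
If $f$ is bounded or Lipschitz, this is the derivative of $\mathbb Ef(\alpha\mu+\sigma\varepsilon)$ at $\alpha=1$. We will use the identity of [6, Lemma 2.2],
$$F(x)-m=\sum_{i=1}^p(|x_i|-\xi_ix_i)+\frac{\|Ax-\hat\mu\|^2}{2t},\tag{1}$$
in which every term is nonnegative. Three lemmas precede the main result.

**Lemma 2.2.** *For all $A,y,T$ we have $\|\delta_T\|^2\le ptT$ and*
$$0\le\|\mu_T\|^2-\|\hat\mu\|^2\le\mathbb E_T\|AX_T\|^2-\|\hat\mu\|^2\le2ptT .$$

**Proof.** As in [5], integration by parts gives $\mathbb E_T\nabla F(X_T)=0$ and $\mathbb E_T\langle X_T,\nabla F(X_T)\rangle=pT$. Almost everywhere, $\nabla F(x)=\operatorname{sgn}x-\xi+A^*(Ax-\hat\mu)/t$. The scalar product of the first identity with $\hat x$ gives
$$\langle\hat\mu,\delta_T\rangle=t\big(\|\hat x\|_1-\langle\hat x,\mathbb E_T\operatorname{sgn}X_T\rangle\big)\ge0 .$$
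The second identity reads
$$t\,\mathbb E_T\big[\|X_T\|_1-\langle\xi,X_T\rangle\big]+\mathbb E_T\|AX_T-\hat\mu\|^2+\langle\hat\mu,\delta_T\rangle=ptT,\tag{2}$$
and its three terms are nonnegative. The claims follow by expanding $\|\mu_T\|^2$ and $\|AX_T\|^2$ around $\hat\mu$ and using Jensen's inequality. ∎

Define $L_T$ and $\ell_T$ by
$$L_T=\log\int_{\mathbb R^p}e^{-(F(x)-m)/T}dx=p\log T+\frac N2\log\frac1T+\ell_T.\tag{3}$$
For regular $A$, the logarithm of the normalizing constant of the limit law in [6] is, on the cells,
$$\ell_0=\frac{|S|}2\log(2\pi t)-\frac12\log\det G_S+\sum_{i\notin S}\log\frac2{1-\xi_i^2}.$$

**Lemma 2.3.** *Let $A$ be regular and let $y$ lie in a cell. Then $\ell_T\le\ell_0$ for all $T$. As $T\to0$,*
$$\ell_T\to\ell_0,\qquad\|\mu_T\|^2-\|\hat\mu\|^2=o(T),\qquad\mathbb E_T\|AX_T\|^2-\|\hat\mu\|^2=tT|S|+o(T).$$

**Proof.** We add a shear to the scaling of [6]:
$$x_{S^c}=Tu,\qquad x_S=\hat x_S+\sqrt T\,v-TG_S^{-1}A_S^*A_{S^c}u .$$
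The Jacobian is $T^{p-|S|/2}$, and $Ax-\hat\mu=\sqrt TA_Sv+TP_S^\perp A_{S^c}u$. By (1), $(F-m)/T$ is bounded below by
$$\sum_{i\notin S}(|u_i|-\xi_iu_i)+\frac{\|A_Sv\|^2}{2t}.$$
It also converges pointwise to this function, because $\hat x_i\ne0$ on $S$. This gives $\ell_T\le\ell_0$. Dominated convergence gives $\ell_T\to\ell_0$ and the convergence of all moments of $(u,v)$.

In the limit, $A_Sv\sim\mathcal N(0,tP_S)$ and each $|u_i|-\xi_iu_i$ has mean 1. Hence $\delta_T=o(\sqrt T)$. The second term of (2) is $tT|S|+o(T)$, and the first is at least $tT(p-|S|)+o(T)$. The third is therefore $o(T)$, and the last two claims follow. ∎

**Lemma 2.4.** *In both settings, $\sup_{0<T\le1}|\ell_T|$ is square integrable.*

**Proof.** Fix a cell. Write $J=J_1\sqcup J_2$, where the columns indexed by $J_1$ form a basis of the range of $A_J$. Then $p-N/2=|J_1|/2+|J^c|$.

*Upper bound.* For $T\le1$ we have
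$$\frac{F-m}T\ge\frac{F-m}{2T}+\frac{\|x_{J_2}\|_1-m}2 .$$
Insert (1) in the first term on the right, drop its summands indexed by $J$, and integrate $x_{J_1}$ first. We obtain
$$e^{\ell_T}\le e^{m/2}\,4^{|J_2|}\,\frac{(4\pi t)^{|J_1|/2}}{\sqrt{\det G_{J_1}}}\prod_{i\notin J}\frac4{1-\xi_i^2},\qquad m\le\frac{\|y\|^2}{2t}.$$

*Lower bound.* A PLSE $x'$ is determined by $x'_{J_2}$. Let $\mathcal V$ be the volume of the set of these vectors $x'_{J_2}$, with $\mathcal V=1$ if $J_2=\emptyset$. Consider the points $x'+u$, where $x'$ is a PLSE and
$$0\le\xi_iu_i\le\sqrt T\ \text{ on }J_1,\qquad u_{J_2}=0,\qquad|u_i|\le T\ \text{ on }J^c .$$
They fill a set of volume at least $\mathcal V\,T^{p-N/2}$. On this set, (1) is at most $pT(2+\|A\|^2/2t)$. Hence
$$\ell_T\ge\log\mathcal V-p\Big(2+\frac{\|A\|^2}{2t}\Big).\tag{4}$$

Suppose $J_2\ne\emptyset$, and let $\Delta>0$ be the distance from $\hat\mu$ to the relative boundary of its cone. With $\eta=\Delta/\|A_J\xi_J\|$, the point $\hat\mu-\eta A_J\xi_J$ is still in the cone. So some PLSE satisfies $\xi_ix_i\ge\eta$ for all $i\in J$. The set of PLSE then contains a ball of radius $\eta$ in a translate of $\ker A_J$. Thus $\mathcal V\ge c\Delta^{|J_2|}$, where $c>0$ depends only on the cell.

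*Integrability.* If $g$ is a standard Gaussian vector and $q$ a nonzero polynomial, then $\log|q(g)|$ has moments of all orders [3].

In a fixed design there are finitely many cells. On each, the functions $1\pm\xi_i$, $i\notin J$, are positive and affine, and $\Delta$ is a minimum of finitely many such functions.

In a Gaussian design, $J_2=\emptyset$ almost surely. For each value of $(J,\xi_J)$, the quantities $\det G_J$ and $1\pm\xi_i$, $i\notin J$, are nonzero rational functions of the underlying Gaussian variables. The two bounds are therefore square integrable in both settings. ∎

**Proposition 2.5.** *In both settings, let*
$$K=\mathcal DN=\frac d{d\alpha}\Big|_{\alpha=1}\mathbb E\,N(\alpha\mu+\sigma\varepsilon).$$
*Then, as $T\to0$,*
$$R_T=R_0-tK\,T\log\frac1T+O(T),\qquad R'_T=R_0-tK\,T\log\frac1T+O(T).$$
*If the design is regular or Gaussian, then more precisely*
$$R_T=R_0-tK\,T\log\frac1T-2tT\,\mathcal D\ell_0+o(T),\qquad R'_T=R_T+tT\,\mathbb E|S|+o(T).$$

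**Proof.** Differentiating under the integral and using $\nabla m=z/t$ gives a form of Tweedie's formula:
$$\delta_T=tT\,\nabla_yL_T.\tag{5}$$
By Lemma 2.2, $L_T$ is Lipschitz in $y$. Gaussian integration by parts gives $\mathbb E\langle\mu,\delta_T\rangle=tT\,\mathcal DL_T$. Hence, for every $T$,
$$R_T-R_0=\mathbb E\big[\|\mu_T\|^2-\|\hat\mu\|^2\big]-2tT\,\mathcal DL_T.\tag{6}$$
The same holds for $R'_T$, with $\mathbb E_T\|AX_T\|^2$ in place of $\|\mu_T\|^2$. In both cases the first term lies in $[0,2ptT]$.

Since $\mathcal D$ annihilates constants, (3) gives $\mathcal DL_T=\frac K2\log\frac1T+\mathcal D\ell_T$. By Lemma 2.4 and the Cauchy–Schwarz inequality, $\mathcal D\ell_T$ is bounded for $T\le1$. This proves the first part. The second follows from Lemma 2.3 by dominated convergence, with Lemmas 2.2 and 2.4 providing the dominations. ∎

## 3. One dimensional case

Let $n=p=1$ and $A=1$. Then $N=1_{\{|y|\ge t\}}$. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$.

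**Corollary 3.1.** *We have $K=\mu\,[\varphi_\sigma(t-\mu)-\varphi_\sigma(t+\mu)]$. Hence, for every $\mu\ne0$ and every $t$, we have $R_T\le R'_T<R_0$ when $T$ is small enough.*

### 3.1 Interpretation of Corollary 3.1

For $0\le y<t$, the bias computed in [6] is $\delta_T\approx Tm_1(y/t)$, with $m_1(u)=2u/(1-u^2)$. At $y=t$ it is approximately $\sqrt{2tT/\pi}$. The point $y=t$ has probability zero, but $m_1$ is not integrable near it, so the first formula cannot be averaged over the data.

Formula (5) gives the true average. Since $e^{L_T(0)}\sim2T$ and $e^{L_T(t)}\sim\sqrt{\pi tT/2}$,
$$\frac1t\int_0^t\delta_T(y)\,dy=T\,[L_T(t)-L_T(0)]=\frac T2\log\frac{\pi t}{8T}+o(T).$$
The logarithm thus comes from data close to the threshold. There the temperature lets the variable enter the model slightly early. This happens more often with the correct sign than with the wrong one, and the gain outweighs the added variance, which is only $O(T)$.

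## 4. Sign of the leading term

For regular $A$, Stein's formula gives $\mathbb EN=\mathbb E\operatorname{div}\hat\mu=\sigma^{-1}\mathbb E\langle\varepsilon,\hat\mu\rangle$ [10, 11]. We differentiate this in the amplitude of $\mu$, using that $\hat\mu$ is Lipschitz with Jacobian $P_S$. Since $\mathbb E\langle\varepsilon,\mu\rangle=0$, we get
$$\sigma K=\mathbb E\langle\varepsilon,P_S\mu\rangle=-\mathbb E\langle\varepsilon,P_S^\perp\mu\rangle.\tag{7}$$

### 4.1 Fixed designs

**Proposition 4.1.** *Let $A\neq0$ be regular.*

1) *If $\mu\ne0$ is in the range of $A$, then $K>0$ for all small enough $t$.*

2) *For all $t,\rho>0$, the average of $K$ over $\mu\sim\mathcal N(0,\rho^2I_n)$ is positive.*

3) *Let $A$ be injective and fix $t$. If the columns are orthogonal, then $K>0$ for every $\mu\ne0$ in the range of $A$. Otherwise $K<0$ for some $\mu$ in that range.*

**Proof.** 1) We may replace $\mathbb R^n$ by the range of $A$. Then $\mathcal C$ is $t$ times a fixed polytope, so $\|z\|=O(t)$. Since $P_S^\perp y=P_S^\perp z$, formula (7) becomes
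$$\sigma^2K=\mathbb E\|P_S^\perp\mu\|^2-\mathbb E\langle z,P_S^\perp\mu\rangle .$$
If $P_S^\perp\ne0$, then $y$ is within $O(t)$ of one of finitely many proper subspaces. This has probability $O(t)$, so the second term is $O(t^2)$. Some edge of $\mathcal C$ is not orthogonal to $\mu$, and its cell has probability at least $ct$. So the first term is at least $c't$, with $c'>0$.

2) Put $\lambda=\rho^2/(\rho^2+\sigma^2)$. Given $y$, the law of $\mu$ is $\mathcal N(\lambda y,\lambda\sigma^2I_n)$. Stein's formula for the centered vector $y$ gives $\sigma^2\mathbb EN=(1-\lambda)\mathbb E\langle y,\hat\mu\rangle$. By (7), the average of $\sigma^2K$ is
$$\lambda(1-\lambda)\mathbb E\|P_Sy\|^2-\lambda\sigma^2\mathbb EN=\lambda(1-\lambda)\,\mathbb E\big[\|P_Sz\|^2+t\|\hat x\|_1\big]>0 .$$
Here we used $P_Sy=\hat\mu+P_Sz$ and $\langle\hat\mu,z\rangle=t\|\hat x\|_1$.

3) For orthogonal columns, $N=\sum_i1_{\{|\langle a_i,y\rangle|\ge t\}}$, and Corollary 3.1 applies to each term.

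Otherwise, choose $j$ such that $a_j$ is not orthogonal to all the other columns, and put $I=\{j\}^c$. Some $s\in\{\pm1\}^I$ satisfies $c:=\langle a_j,A_IG_I^{-1}s\rangle\ne0$. Write $P_I^\perp a_j=\kappa\nu$, with $\kappa>0$ and $\|\nu\|=1$. Take
$$\mu=MA_Is+h\nu,\qquad h=-\frac{tc}{2\kappa}.$$
The vector $\hat x=(A^*A)^{-1}(A^*y-t\xi)$ stays within $C(1+\|\varepsilon\|)$ of $(Ms,0)$, uniformly in $M$. So, for fixed $\varepsilon$ and large $M$, we have $\operatorname{sgn}\hat x_I=s$, and $\hat x_j=0$ exactly when $|tc+\kappa\langle\nu,y\rangle|\le t$. Also $\|P_S^\perp\mu\|\le\|\mu-\hat\mu\|\le C'(1+\|\varepsilon\|)$. Dominated convergence in (7) gives, with $g\sim\mathcal N(0,1)$,
$$\lim_{M\to\infty}\sigma K=-h\,\mathbb E\big[g\,1_{\{|\sigma g-h|\le t/\kappa\}}\big]<0.\qquad∎$$

By part 3), a bound $R_T\le R_0+O(T)$ fails at some signal for every injective non-orthogonal design. The oracle inequality of [5] therefore cannot be turned into a comparison with the actual risk of the Lasso.

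### 4.2 Gaussian designs

We use Anderson's inequality [1] in the following form. If $g$ is a centered Gaussian vector, possibly degenerate, $H$ is a symmetric convex set and $u$ is a vector, then $\alpha\mapsto\mathbb P(g+\alpha u\in H)$ is even and nonincreasing on $[0,\infty)$.

The event that the Lasso selects a given set with given signs is not symmetric, so the inequality does not apply directly. The next lemma shows that summing over the signs restores enough monotonicity.

**Lemma 4.2.** *Let $k\ge1$, $v>0$ and $\beta_1,\dots,\beta_k\in\mathbb R$. Let $\eta$ be a standard Gaussian vector in the hyperplane $\sum_i\eta_i=0$ of $\mathbb R^k$, and let $\chi>0$ be an independent random variable. Put*
$$f(\lambda)=\sum_{s\in\{\pm1\}^k}\mathbb P\Big(s_i\beta_i+\frac\lambda{\sqrt k}+\sqrt{v+\lambda^2}\,\frac{\eta_i}\chi>0\ \text{ for all }i\Big).$$
*Then $f(\lambda')\le f(\lambda)$ whenever $\lambda'\le-|\lambda|$.*

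**Proof.** Clearly $f(-|\lambda|)\le f(\lambda)$. It remains to show that $f$ is nondecreasing on $(-\infty,0]$, and we may fix $\chi$. For $\lambda\le0$,
$$f(\lambda)=H(\gamma,c):=\mathbb E\prod_{i=1}^k\big(1_{\{\eta_i>\gamma-c_i\}}+1_{\{\eta_i>\gamma+c_i\}}\big),$$
where
$$\gamma=\frac{\chi|\lambda|}{\sqrt{k(v+\lambda^2)}},\qquad c_i=\frac{\chi|\beta_i|}{\sqrt{v+\lambda^2}} .$$
As $|\lambda|$ grows, $\gamma$ increases and each $c_i$ decreases. The function $H$ is nonincreasing in $\gamma$. So it suffices to show that $H$ is nondecreasing in $c_1\ge0$ when $\gamma\ge0$.

For $k=1$ we have $H=1_{\{c_1>\gamma\}}$. For $k\ge2$, the variable $\eta_1$ has a centered Gaussian density $\varphi$, and $(\eta_i+\eta_1/(k-1))_{i\ge2}$ is independent of $\eta_1$. Given $\eta_1=u$, the product over $i\ge2$ therefore has a conditional expectation $M(u)\ge0$ that is nonincreasing in $u$. Thus
$$H=\int_{\gamma-c_1}^\infty\varphi M+\int_{\gamma+c_1}^\infty\varphi M .$$
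Its derivative in $c_1$ is almost everywhere $(\varphi M)(\gamma-c_1)-(\varphi M)(\gamma+c_1)$. This is nonnegative, because $|\gamma-c_1|\le\gamma+c_1$. ∎

**Proposition 4.3.** *Consider a Gaussian design, and assume one of the following.*

a) *The vector $\beta\ne0$ is deterministic, and its nonzero entries have the same modulus.*

b) *The entries of $\beta$ are i.i.d. centered Gaussian on a fixed nonempty set $S_0$, and zero elsewhere.*

*Then $K>0$ for all $n,p,t,\sigma$. Consequently, the expected number of selected variables is strictly increasing in the amplitude of the signal, and $R_T\le R'_T<R_0$ for all small enough $T$.*

**Proof.** After rescaling $\beta$ and $t$, the entries of $A$ are $\mathcal N(0,1)$. By (7),
$$K=\sum_IK_I,\qquad K_I=-\sigma^{-1}\,\mathbb E\big[1_{\{S=I\}}\langle\varepsilon,P_I^\perp\mu\rangle\big].$$
We prove that every $K_I\ge0$ and that $K_\emptyset>0$. In case b), we condition on $\beta$ in Steps 1 and 2. Put
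$$k=|I|,\quad d=n-k,\quad b=\beta_{I^c},\quad v=\|b\|^2+\sigma^2,\quad w=A_{I^c}b+\sigma\varepsilon,\quad Q=[-t,t]^{I^c}.$$
We may assume $d\ge1$ and $b\ne0$, since otherwise $K_I=0$.

*Step 1: a formula for $K_I$.* Let $k\ge1$. For $s\in\{\pm1\}^I$, put
$$\theta=tA_IG_I^{-1}s,\qquad h=G_I^{-1}(A_I^*w-ts).$$
By the optimality conditions, the PLSE has support $I$ and signs $s$ exactly when
$$s_i(\beta_i+h_i)>0\ \text{ for all }i\in I,\qquad\text{and}\qquad A_{I^c}^*(\theta+P_I^\perp w)\in Q.\tag{8}$$

Let $a=A_Is/\sqrt k$, and let $\tilde A$ be the restriction of $A_I$ to $s^\perp$. They are independent and standard Gaussian. Let $V$ be the range of $\tilde A$, so that $\dim V^\perp=d+1$. Write the projection of $a$ on $V^\perp$ as $Y\nu$, with $Y>0$ and $\|\nu\|=1$. Since $A_I^*\theta=ts$, we have $\theta=r\nu$ with $r=t\sqrt k/Y$.

Write $h=\lambda s/\sqrt k+h'$, with $h'\perp s$. Projecting the equation $A_Ih=P_Iw-\theta$ on $\nu$ and on $V$ gives
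$$\lambda=\frac{w_0-r}Y,\quad\text{where }w_0=\langle\nu,w\rangle,\qquad\text{and}\qquad\tilde Ah'=P_V(w-\lambda a).$$

Let $\mathcal F$ be generated by the coordinates of $a$, $A_{I^c}$ and $\varepsilon$ in an orthonormal basis of $V^\perp$ chosen as a function of $\tilde A$. These coordinates are standard Gaussian. They are independent of $\tilde A$ and of the components in $V$. They determine $\lambda$, the second condition in (8), and $\langle\varepsilon,P_I^\perp\mu\rangle$.

Given $\mathcal F$ and $\tilde A$, the vector $h'$ is centered Gaussian with covariance $(v+\lambda^2)(\tilde A^*\tilde A)^{-1}$. For every unit vector $u\perp s$, the variable $\langle u,(\tilde A^*\tilde A)^{-1}u\rangle$ has law $1/\chi^2_{d+2}$. By the Cramér–Wold theorem, given $\mathcal F$, the vector $(s_ih'_i)_{i\in I}$ has the law of $\sqrt{v+\lambda^2}\,\eta/\chi_{d+2}$. The conditional probability of the first condition in (8) is therefore the term of index $s$ in the function $f(\lambda)$ of Lemma 4.2.

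Complete $\nu$ to an orthonormal basis of $V^\perp$. In this basis, let $g_0$ be the first row of $A_{I^c}$ and $B$ the matrix of its other $d$ rows. Let $(e_0,e)$ be the coordinates of $\varepsilon$. Then $g_0,B,e_0,e$ are standard Gaussian, independent of each other and of $Y\sim\chi_{d+1}$. Moreover,
$$w_0=\langle g_0,b\rangle+\sigma e_0,\qquad\langle\varepsilon,P_I^\perp\mu\rangle=\langle e,Bb\rangle .$$
This joint law does not depend on $s$. Summing over $s$ and differentiating the Gaussian density of $e$, we obtain
$$K_I=-\Psi'(1),\qquad\Psi(\alpha)=\mathbb E\Big[W(w_0)\,1_Q\big(rg_0+B^*(\alpha Bb+\sigma e)\big)\Big],\tag{9}$$
where $W(u)=f((u-r)/Y)$. Neither $W$ nor $w_0$ depends on $\alpha$. For $k=0$, formula (9) holds with $W=1$ and $r=0$.

We now fix $Y$ and show that $\Psi$ is nonincreasing on $[0,\infty)$. Write $W=W_1+W_2$, with $W_1(u)=W(-|u|)$. By Lemma 4.2, $W_1$ is even and nonincreasing in $|u|$, while $W_2$ is nonnegative and vanishes for $u\le0$.

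*Step 2: the part $W_1$.* This function is a positive mixture of indicators of symmetric intervals $H$. Given $B$, the set
$$\{(g_0,e_0,e'):\ \langle g_0,b\rangle+\sigma e_0\in H,\ \ rg_0+\sigma B^*e'\in Q\}$$
is symmetric and convex. In (9) it is evaluated at $e'=e+\alpha Bb/\sigma$. By Anderson's inequality, this part of $\Psi$ is nonincreasing.

*Step 3: the part $W_2$.* Condition on $w_0\ge0$. Put
$$\omega=b/\|b\|,\qquad w_\alpha=\alpha Bb+\sigma e,\qquad v_\alpha=\alpha^2\|b\|^2+\sigma^2,\qquad Z=\|w_\alpha\|^2/v_\alpha .$$
The law of $Z$ is $\chi^2_d$ for every $\alpha$. Gaussian conditioning gives
$$\langle g_0,\omega\rangle\mid w_0\sim\mathcal N\Big(\frac{\|b\|w_0}v,\frac{\sigma^2}v\Big),\qquad\langle B\omega,w_\alpha\rangle\mid w_\alpha\sim\mathcal N\big(\alpha\|b\|Z,\ \sigma^2Z\big).$$
The components of $g_0$ and of the rows of $B$ in $\omega^\perp$ are independent of all these variables. So, given $w_0$ and $Z$, the vector $rg_0+B^*w_\alpha$ has the law of $U\omega+\rho g'$. Here $g'$ is standard Gaussian in $\omega^\perp$ and independent of $U$, and
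$$U\sim\mathcal N\Big(\|b\|\Big(\frac{rw_0}v+\alpha Z\Big),\ \sigma^2\Big(\frac{r^2}v+Z\Big)\Big),\qquad\rho^2=r^2+v_\alpha Z .$$
As $\alpha$ grows, $\rho$ increases, the mean of $U$ is nonnegative and increases, and the variance of $U$ stays fixed.

Let $\pi(u,\rho)=\mathbb P(u\omega+\rho g'\in Q)$. By Anderson's inequality, $\pi$ is even in $u$ and nonincreasing in $|u|$. We claim that it is also nonincreasing in $\rho$.

- In case a), $\|\omega\|_1\|\omega\|_\infty=1$. If the slice $\{\zeta\in Q:\langle\zeta,\omega\rangle=u\}$ is nonempty, then $|u|\le t\|\omega\|_1$, so $u\omega\in Q$. The slice is thus convex and contains $u\omega$, which proves the claim.
- In case b), we condition only on $\beta_I$ and $\|b\|$, and replace $\pi$ by its average over $\omega$. This is legitimate because $W$ and the laws of $w_0,U,\rho$ do not involve $\omega$. The vector $\omega$ is uniform on the unit sphere of $\mathbb R^{S_0\setminus I}$. The component of $u\omega+\rho g'$ in that space is rotation invariant, with squared norm $u^2+\rho^2\chi^2_{|S_0\setminus I|-1}$. The other coordinates are independent $\mathcal N(0,\rho^2)$. The claim follows because cubes are star-shaped about the origin.

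Since $\pi(\cdot,\rho)$ is a mixture of indicators of symmetric intervals, $\mathbb E\,\pi(U,\rho)$ is nonincreasing in $\alpha$. Together with Step 2, this gives $K_I\ge0$.

*Step 4: strict inequality.* For $I=\emptyset$ and $\alpha\ge1$, Step 3 gives, with $g\sim\mathcal N(0,1)$,
$$\Psi(\alpha)\le\mathbb E\,\pi\big(\alpha\|\beta\|Z+\sigma\sqrt Zg,\ \sqrt{vZ}\big),$$
with equality at $\alpha=1$. The function $\pi(\cdot,\rho)$ is a nonzero mixture of indicators of bounded symmetric intervals. The Gaussian mass of such an interval has a strictly negative derivative in the mean when the mean is positive. Hence $\Psi'(1)<0$, and $K>0$. The comparison of risks follows from Proposition 2.5. ∎

Proposition 4.3 holds for every $t$, and in particular for any $t$ that minimizes $R_0$.

## 5. Choice of the temperature in high dimension

In Proposition 2.5 the dimensions are fixed while $T\to0$. We now give a version that is uniform in the dimension. Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $\beta$ be any deterministic vector. Write $R_T(\alpha)$, $R_0(\alpha)$ and $D(\alpha)=\mathbb E|S|$ for the quantities attached to the signal $\alpha\beta$.

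**Proposition 5.1.** *Let $M\ge1$. Assume that $n\le p\le Mn$, $t\le M\sigma$, $\|\beta\|^2\le Mn\sigma^2$ and $1/M\le\alpha_0<1$. There is a constant $C_M$, depending only on $M$, such that for all $T\le t$,*
$$\Big|\int_{\alpha_0}^1\big(R_T(\alpha)-R_0(\alpha)\big)\frac{d\alpha}\alpha+\big(D(1)-D(\alpha_0)\big)\,tT\log\frac tT\Big|\le C_M\,p\,tT .$$
*The same holds for $R'_T$.*

**Proof.** Dividing $x,y,\beta,\sigma,t,T$ by $t$, we may assume $t=1$ and $\sigma\ge1/M$. Below, $C$ depends only on $M$.

At the signal $\alpha\beta$ we have $\mathcal DL_T=\alpha\frac d{d\alpha}\mathbb EL_T$. Integrate (6) against $d\alpha/\alpha$ and use (3). It then suffices to prove $|\mathbb E\ell_T|\le Cp$ at $\alpha_0$ and at 1. The two cases are alike, so take $\alpha=1$. The lower bound follows from (4) and $\mathbb E\|A\|^2\le C$. By Lemma 2.3, it remains to show $\mathbb E\ell_0\le Cp$. By Jensen's inequality, this follows from
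$$\mathbb E(\det G_S)^{-1/4}\le C^p,\qquad\mathbb E\prod_{i\notin S}(1-\xi_i^2)^{-1/(8M)}\le C^p.\tag{10}$$

For $|I|=k\le n$, the determinant $\det G_I$ is a product of independent variables $\chi_j^2/n$, with $n-k<j\le n$. Hence $\mathbb E(\det G_I)^{-1/4}\le\prod_{j\le n}(Cn/j)^{1/4}\le C^n$. Summing over $I$ gives the first bound in (10).

For the second bound, fix $(I,s)$ and use the notation of (8). The candidate residual $z=\theta+P_I^\perp w$ is a function of $(A_I,w)$. Given $(A_I,w)$, the vector $A_{I^c}^*z$ is Gaussian with covariance
$$\tau^2\Big(\mathrm{Id}-\frac{bb^*}{\|b\|^2+n\sigma^2}\Big),\qquad\tau^2=\frac{\|z\|^2}n .$$
Its density is at most $\sqrt{1+M}$ times the Gaussian density with the same mean and covariance $\tau^2\mathrm{Id}$. A real Gaussian variable $\zeta$ of variance $\tau^2$ satisfies $\mathbb E[(1-\zeta^2)^{-1/2}1_{\{|\zeta|<1\}}]\le2/\tau$. Apply Jensen's inequality in each coordinate and use $p\le Mn$. The contribution of $(I,s)$ to the second expectation in (10) is then at most
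$$\sqrt{1+M}\,\big(1+\mathbb E(2/\tau)^{n/4}\big).$$

If $k\le n/2$, then $\tau^2\ge\|P_I^\perp w\|^2/n$, which stochastically dominates $\sigma^2\chi^2_{n-k}/n$. If $k>n/2$, then $\tau^2\ge\|\theta\|^2/n$, which has law $k/\chi^2_{n-k+1}$. In both cases, the formula $\mathbb E(\chi_j^2)^u=2^u\Gamma(j/2+u)/\Gamma(j/2)$ gives $\mathbb E\tau^{-n/4}\le C^n$. There are at most $3^p$ pairs $(I,s)$, so (10) follows. ∎

Suppose also that $t\ge\sigma/M$ and $D(1)-D(\alpha_0)\ge cp$ for some $c>0$. The temperature
$$T=t\,e^{-2C_M/c}$$
does not depend on the dimension, and it makes the integral at most $-C_MptT$. Since $\|\hat\mu\|\le\|y\|$, we have $R_0=O(n\sigma^2)$. This temperature therefore removes a fixed fraction of the averaged risk of the Lasso.

The condition on $D$ does occur. Take $p=2n$ and $0<\gamma<1$, and let $\beta$ have $\lceil\gamma n\rceil$ nonzero entries, all equal to $\Lambda t$. With probability tending to one, the singular values of $A$ lie in $[1/3,3]$, so that
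$$t^2|S|\le9\|y\|^2,\qquad\|P_S^\perp y\|^2\le\|z\|^2\le18nt^2 .$$
For large $n$, the first inequality gives $D(\alpha_0)\le\gamma n/4$ when $\sigma/t$ and $\alpha_0\Lambda$ are small constants. At amplitude 1 and for $|I|\le\gamma n/2$, the variable $\|P_I^\perp y\|^2$ stochastically dominates $\frac12\gamma\Lambda^2t^2\chi^2_{\lceil n/2\rceil}$. A union bound over $I$ and the second inequality give $D(1)\ge\gamma n/3$ when $\Lambda$ is a large constant.

## 6. Conclusion

The oscillation of the Gibbs measure around the PLSE changes the prediction risk by $-tKT\log(1/T)+O(T)$, for every design. A small temperature helps when a stronger signal would enlarge the expected model, and it hurts when a stronger signal would shrink it. Both cases occur for fixed designs. For Gaussian designs and the two signal models of Proposition 4.3, only the first occurs.

We have not proved that $K>0$ for Gaussian designs and arbitrary $\beta\ne0$. The hypothesis on $\beta$ is used only for the monotonicity of $\pi$ in $\rho$. We also do not know whether Proposition 5.1 holds without averaging over the amplitude.
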